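\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\stepleq}[1]{\stackrel{(\mathrm{#1})}{\leq}}

\begin{document}
\title{A Short Proof that Adaptive Conjectures\\ Converge to Best Fits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the convergence theorem of Hammar, Li, Stadler, and Zhu for Conjectural Online Learning (\textsc{col}). It says that a player's posterior concentrates on the conjectures that best explain the play so far, even if every conjecture is wrong and the play never settles. Existing proofs combine a law of large numbers with a continuity analysis over occupancy measures. We give a proof that needs neither. We bound the quantity of interest by an integral over two independent draws from the prior, and we take one expectation. The argument treats finite and compact conjecture sets together. It also yields an exponential finite-sample bound.
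\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{} defender who automates security responses must act on a model of the infrastructure and the attacker, and this model is rarely correct. Hammar, Li, Stadler, and Zhu \cite{col} address this difficulty with Conjectural Online Learning (\textsc{col}), in which each player keeps a Bayesian posterior over candidate models, samples a \textit{conjecture} from it, and plans against the sample. Their main result \cite[Thm.~4]{col} is that the posterior concentrates on the best-fitting conjectures. This result underlies their description of the steady state as a Berk-Nash equilibrium \cite{berknash}.

\vspace{2mm}
\noindent\textbf{Motivating example: a best fit that moves.} Suppose that one conjecture predicts alerts well when an intrusion is unlikely and another does so when an intrusion is likely. Which of them fits better depends on the time spent in each regime. That time depends on the defender's responses, which depend on its conjectures. Hence, the best fit is random and may change forever. Classical consistency proofs, which compare every model with one fixed best model, do not apply.
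\vspace{2mm}

The known way around this obstacle is due to Esponda, Pouzo, and Yamamoto \cite[Thm.~1]{epy}, and the proof in \cite{col} has the same structure. First, a law of large numbers, which must hold uniformly over the conjectures, replaces log-likelihoods by discrepancies. Second, the conjectures are split into good and bad ones, whose posterior weights are estimated separately. Third, continuity and compactness in the space of occupancy measures show that the good ones retain prior mass.

In this paper, we replace these steps by one chain of three inequalities. The idea is to compare a conjecture with \textit{a second draw from the prior} instead of with the best fit. Since this draw is independent of the play, we only need a probability estimate for one fixed pair of conjectures. (The sources of our techniques are discussed in \S\ref{sec:related}.)

\vspace{2mm}
\noindent\textbf{Contributions.}
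\begin{enumerate}
\item We prove both parts of \cite[Thm.~4]{col} by a single argument of about one page (Appendix~\ref{app:proof}). Besides elementary compactness, it uses only the inequalities of Jensen and Markov, Tonelli's theorem, and the Borel--Cantelli lemma.
\item We obtain from the same argument a finite-sample bound. Such bounds are listed as future work in \cite{col}.
\end{enumerate}

\section{Model of Bayesian Learning in \textsc{col}}
The game in \cite{col} has a finite state set $\mathcal{S}$, and the defender holds a belief $\bb_t\in\mathcal{B}\triangleq\Delta(\mathcal{S})$ at each time $t=1,2,\ldots$. Two kinds of posterior are maintained. The defender has a posterior $\mu_t$ on a set $\mathcal{L}$ of conjectures about the attacker's lookahead horizon $\ell_{\mathrm{A}}$. Each player $\mathrm{k}$ has a posterior $\rho^{(\mathrm{k})}_t$ on a set $\Theta_{\mathrm{k}}$ of conjectures about the game parameter $\bm{\theta}_t$. The way in which actions and beliefs are computed plays no role below.

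\vspace{2mm}
\noindent\textbf{Notation.} To treat the two posteriors together, we let $(\mathcal{C},\rho_t,\alpha^{\circ})$ stand for either $(\mathcal{L},\mu_t,\ell_{\mathrm{A}})$ or $(\Theta_{\mathrm{k}},\rho^{(\mathrm{k})}_t,\bm{\theta}_1)$. In the second case $\bm{\theta}_t=\bm{\theta}_1$ for all $t$. The true value $\alpha^{\circ}$ need not belong to $\mathcal{C}$. The letters $\alpha,\beta$ denote elements of $\mathcal{C}$. The law of the play, written $\PP^{\mathcal{R}}$ in \cite{col}, is $\PP$. We set $0\ln 0=0$.

\subsection{Feedback}
At time $t\geq 2$, the player receives feedback $\ii_t$ from a finite set. We write $q_{\alpha}(\ii\mid\bb)$ for the probability that $\alpha$ assigns to the feedback $\ii$ after the belief $\bb$; this is $\PP[\ii\mid\alpha,\bb]$ in \cite{col}. Let $\mathcal{F}_t$ be generated by $\bb_1,\ldots,\bb_t$ and $\ii_2,\ldots,\ii_t$. As in \cite[App.~C]{col}, the feedback depends on the past through the belief:
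\begin{align}
\PP[\ii_{t+1}=\ii\mid\mathcal{F}_t]=q_{\alpha^{\circ}}(\ii\mid\bb_t).\label{eq:feedback}
\end{align}
We denote by $\mathcal{I}$ the set of values $\ii$ that can occur, i.e., those with $q_{\alpha^{\circ}}(\ii\mid\bb)>0$ for some $\bb$.

\subsection{Conjectures}
After $t$ Bayesian updates, the posterior is $\rho_{t+1}(\dd\alpha)=w_t(\alpha)\rho_1(\dd\alpha)$, where
\begin{align}
w_t(\alpha)\triangleq\frac{\prod_{\tau=1}^{t}q_{\alpha}(\ii_{\tau+1}\mid\bb_\tau)}{\int_{\mathcal{C}}\prod_{\tau=1}^{t}q_{\beta}(\ii_{\tau+1}\mid\bb_\tau)\,\rho_1(\dd\beta)}.\label{eq:bayes}
\end{align}

\section{Problem Statement}
Let $\nu_t\triangleq t^{-1}\sum_{\tau=1}^t\delta_{\bb_\tau}$ be the empirical occupancy measure. The fit of a conjecture is measured by its \textit{discrepancy}
\begin{align}
K(\alpha,\nu_t)\triangleq\frac1t\sum_{\tau=1}^{t}\sum_{\ii\in\mathcal{I}}q_{\alpha^{\circ}}(\ii\mid\bb_\tau)\ln\frac{q_{\alpha^{\circ}}(\ii\mid\bb_\tau)}{q_{\alpha}(\ii\mid\bb_\tau)},\label{eq:discrepancy}
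\end{align}
whose infimum over $\mathcal{C}$ is $K^{\star}_{\mathcal{C}}(\nu_t)$. The problem is to show that the posterior's mean excess discrepancy
\begin{align}
G_t\triangleq\int_{\mathcal{C}}\big(K(\alpha,\nu_t)-K^{\star}_{\mathcal{C}}(\nu_t)\big)\,\rho_{t+1}(\dd\alpha)\geq 0\label{eq:gap}
\end{align}
tends to $0$, without assuming that $\nu_t$ converges or that the best fit is unique.

\section{Convergence Analysis}
We work under the following two assumptions.

\begin{assumption}\label{as:prior}
The set $\mathcal{L}$ is finite, $\Theta_{\mathrm{k}}$ is a compact set in a Euclidean space, and the priors have full support.
\end{assumption}

\begin{assumption}[Regularity]\label{as:reg}
For each $\ii\in\mathcal{I}$, the real-valued function $(\alpha,\bb)\mapsto\ln q_{\alpha}(\ii\mid\bb)$ on $\mathcal{C}\times\mathcal{B}$ is continuous in $\alpha$ and Lipschitz in $\bb$ for the Wasserstein-$1$ distance, with one Lipschitz constant for all $\alpha$ and $\ii$.
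\end{assumption}

These are Assumptions 1--2 of \cite{col} without two clauses that we do not need separately, namely 1(\textit{iii}) and the integrable envelope. In \cite{col}, the regularity assumption is written in terms of $\bm{\theta}$, with the horizon suppressed from the notation, and is imposed for both parts of the theorem. We read it as applying to both families of likelihoods. Appendix~\ref{app:hyp} shows that part (A) needs some condition of this kind, and it also covers the weaker condition on which the proof in \cite{col} relies.

\begin{theorem}[{\cite[Thm.~4]{col}}]\label{thm:main}
Under Assumptions \ref{as:prior}--\ref{as:reg}, the play generated by \textsc{col} satisfies
\begin{align}
\lim_{t\to\infty}\sum_{\overline{\ell}\in\mathcal{L}}\big(K(\overline{\ell},\nu_t)-K^{\star}_{\mathcal{L}}(\nu_t)\big)\,\mu_{t+1}(\overline{\ell})=0\quad\text{a.s.}\tag{A}
\end{align}
If $\bm{\theta}_t=\bm{\theta}_1$ for all $t$, then it also satisfies, for each player $\mathrm{k}$,
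\begin{align}
\lim_{t\to\infty}\int_{\Theta_{\mathrm{k}}}\big(K(\overline{\bm{\theta}},\nu_t)-K^{\star}_{\Theta_{\mathrm{k}}}(\nu_t)\big)\,\rho^{(\mathrm{k})}_{t+1}(\dd\overline{\bm{\theta}})=0\quad\text{a.s.}\tag{B}
\end{align}
\end{theorem}

Both parts of Theorem~\ref{thm:main} state that $G_t\to0$ almost surely. We derive them from a tail bound, which involves a distance $d$ between conjectures, a bound $c$ on this distance, and the least prior mass $r(\epsilon)$ of a ball:
\begin{align}
d(\alpha,\beta)&\triangleq\sup_{\ii\in\mathcal{I},\,\bb\in\mathcal{B}}\big|\ln q_{\alpha}(\ii\mid\bb)-\ln q_{\beta}(\ii\mid\bb)\big|,\nonumber\\
c&\triangleq\max\Big\{1,\ \sup_{\alpha,\beta}d(\alpha,\beta)\Big\},\qquad
r(\epsilon)\triangleq\inf_{\alpha}\rho_1\big(\{\beta: d(\alpha,\beta)\leq\epsilon\}\big).\label{eq:constants}
\end{align}
Compactness ensures that $c<\infty$ and $r(\epsilon)>0$ for $\epsilon>0$ (Lemma~\ref{lem:compact}).

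\begin{theorem}\label{thm:tail}
Under Assumptions \ref{as:prior}--\ref{as:reg}, for all $t\geq1$ and $x,\epsilon>0$,
\begin{align}
\PP[G_t\geq x]\leq\frac{1}{r(\epsilon)^{2}}\exp\left(2\epsilon t-\frac{x^2t}{4c^2}\right).\label{eq:tail}
\end{align}
\end{theorem}

Theorem~\ref{thm:tail} states that a poorly fitting posterior is exponentially unlikely, with constants that depend only on the likelihoods and the prior. The factor $e^{-x^2t/(4c^2)}$ is the deviation bound for one fixed pair of conjectures. The rest is the square of $e^{\epsilon t}/r(\epsilon)$, a price that we pay once to replace the best fit by a prior draw and once to replace the posterior draw by a prior draw. Both theorems are proved in Appendix~\ref{app:proof}.

\begin{corollary}[Rates]\label{cor:rate}
Let Assumptions \ref{as:prior}--\ref{as:reg} hold.
\begin{enumerate}
\item[(A)] If $\mathcal{C}$ is finite and $m\triangleq\min_{\alpha}\rho_1(\{\alpha\})$, then for each $t\geq1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,
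\[
G_t\leq 2c\sqrt{t^{-1}\ln\big(1/(m^2\delta)\big)}.
\]
\item[(B)] If there are $\kappa,n>0$ with $r(\epsilon)\geq\kappa\epsilon^n$ for all $\epsilon\in(0,1]$, then $G_t=O\big(\sqrt{t^{-1}\ln t}\,\big)$ almost surely.
\end{enumerate}
\end{corollary}
\begin{proof}
For (A), use $r(\epsilon)\geq m$ in (\ref{eq:tail}) and let $\epsilon\to0$. For (B), take $t\geq 2$, $\epsilon=1/t$, and $x=2c\sqrt{(2n+2)t^{-1}\ln t}$. The right side of (\ref{eq:tail}) is then at most $e^2\kappa^{-2}t^{-2}$, so the Borel--Cantelli lemma applies.
\end{proof}

The condition in Corollary~\ref{cor:rate}.B holds, for example, for the uniform prior on a cube in $\mathbb{R}^n$ when the log-likelihoods are uniformly Lipschitz in the parameter.

\begin{remark}
The proof uses (\ref{eq:feedback}) only to obtain the second identity in (\ref{eq:identities}). Suppose instead that $\ii_{\tau+1}$ has an arbitrary conditional law $p_\tau$ on $\mathcal{I}$ given $\mathcal{F}_\tau$, e.g., because $\bm{\theta}_\tau$ changes or because $\bb_\tau$ is not a sufficient statistic. Then both theorems hold with $p_\tau$ in place of $q_{\alpha^{\circ}}(\cdot\mid\bb_\tau)$ in (\ref{eq:discrepancy}).
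\end{remark}

\section{Related Work}\label{sec:related}
The concentration of a misspecified posterior on the best-fitting models goes back to Berk \cite{berk}, who considered i.i.d.\ data. Two later lines of research bear on this paper: a) learning from data that depend on the learner's actions; and b) exponential moment bounds for posteriors. Table~\ref{tab:related} compares our proof with the two closest ones.

\begin{table}[ht]
\centering
\begin{tabular}{lllll}\toprule
\textit{Proof} & \textit{Law of large numbers} & \textit{Analysis of occupancy measures} & \textit{Good/bad split} & \textit{Tail bound}\\ \midrule
\cite[Thm.~1]{epy} & Uniform over parameters & Continuity on a finite simplex & Yes & No\\
\cite[Thm.~4]{col} & Martingale convergence, Kronecker & Prokhorov, Skorokhod, Berge & Yes & No\\
\textbf{This paper} & None & None & No & Yes\\ \bottomrule\\
\end{tabular}
\caption{Ingredients of the convergence proofs.}\label{tab:related}
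\end{table}

\subsection{Misspecified Learning with Endogenous Data}
Esponda and Pouzo \cite{berknash} extend Berk's result to players whose behavior converges. Esponda, Pouzo, and Yamamoto \cite{epy} remove this hypothesis for a finite set of actions, and theirs is the simplest earlier argument that we know for a moving best fit. Hammar et al.\ \cite{col} treat a continuum of beliefs, and a companion paper \cite{aisg} treats finite conjecture sets in games with asymmetric information.

Our proof differs from those in \cite{epy,col} in two main ways. First, it does not need the log-likelihoods to converge uniformly. Uniform convergence is a separate result in \cite[Lem.~2]{epy}. It is also needed in \cite[App.~D]{col}, where a lemma proved for one conjecture at a time is applied to all of $\Theta_{\mathrm{k}}$. Second, our proof fixes $t$ and never varies the occupancy measure, so the compactness and continuity results \cite[Lems.~8--9]{col} disappear. On the other hand, we use that the log-likelihood ratios are bounded. This follows from Assumptions \ref{as:prior}--\ref{as:reg}, but it can fail for the continuous observations allowed in \cite{epy}, which we do not cover.

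\subsection{Exponential Moment Bounds for Posteriors}
The individual devices in our proof are known. Lemma~\ref{lem:pair} is the usual moment estimate behind the Hoeffding--Azuma inequality \cite{azuma}. Integrating such an estimate against a prior is the basic step of \textsc{pac}-Bayesian analysis; see \cite{seldin} for martingales. Integrating over \textit{pairs} of parameters appears in the relative bounds of Audibert and Catoni \cite{audibert,catoni}. Uniform lower bounds on the prior mass of balls are used by Diaconis and Freedman \cite{df} and by Fudenberg, Lanzani, and Strack \cite{fls}, who derive rates for Berk's theorem.

Fractional powers of likelihood ratios are also standard \cite{kleijn,zhang,bpy}. The closest use is by Ramamoorthi, Sriram, and Martin \cite{rsm}, who combine the inequality $\min\{u,1\}\leq u^{\lambda}$ with the Borel--Cantelli lemma for independent data and a fixed best fit. Our contribution is the way in which (\ref{eq:chain}) combines these devices to handle the ordinary posterior when the best fit is random and changes with time.

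\section{Conclusion and Future Work}
This paper gives a short proof that the conjectures in \textsc{col} converge to best fits (Theorem~\ref{thm:main}), together with a finite-sample bound (Theorem~\ref{thm:tail}). The proof reduces the problem to a single pair of conjectures drawn from the prior. One direction for future work is to extend this reduction to unbounded log-likelihood ratios. Another is to identify the games in which the rates of Corollary~\ref{cor:rate} can be improved.

\appendices
\section{Proof of Theorems \ref{thm:main} and \ref{thm:tail}}\label{app:proof}
Fix $t\geq1$ and abbreviate $w\triangleq w_t$, $K\triangleq K(\cdot,\nu_t)$, $K^{\star}\triangleq K^{\star}_{\mathcal{C}}(\nu_t)$, and $\rho\triangleq\rho_1$. For a pair $\alpha,\beta\in\mathcal{C}$, let
\begin{align*}
X_\tau\triangleq\ln\frac{q_{\alpha}(\ii_{\tau+1}\mid\bb_\tau)}{q_{\beta}(\ii_{\tau+1}\mid\bb_\tau)},\qquad\text{so that}\quad|X_\tau|\leq d(\alpha,\beta)\leq c.
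\end{align*}
From (\ref{eq:feedback})--(\ref{eq:discrepancy}),
\begin{align}
\ln\frac{w(\alpha)}{w(\beta)}=\sum_{\tau=1}^tX_\tau\qquad\text{and}\qquad t\big(K(\beta)-K(\alpha)\big)=\sum_{\tau=1}^t\EE[X_\tau\mid\mathcal{F}_\tau].\label{eq:identities}
\end{align}
We denote the difference of these two quantities by
\begin{align}
M_t(\alpha,\beta)\triangleq\ln\frac{w(\alpha)}{w(\beta)}+t\big(K(\alpha)-K(\beta)\big).\label{eq:M}
\end{align}
We begin with two lemmas.

\begin{lemma}\label{lem:compact}
$c<\infty$, and $r(\epsilon)>0$ for every $\epsilon>0$.
\end{lemma}
\begin{proof}
By Assumption~\ref{as:reg}, each of the finitely many functions $(\alpha,\bb)\mapsto\ln q_\alpha(\ii\mid\bb)$ is jointly continuous on the compact set $\mathcal{C}\times\mathcal{B}$, hence bounded and uniformly continuous. Thus $c<\infty$, and the balls $\{\beta:d(\alpha,\beta)<\epsilon/2\}$ are open in $\mathcal{C}$. Finitely many of them cover $\mathcal{C}$, and each has positive prior mass by Assumption~\ref{as:prior}. By the triangle inequality, every ball of radius $\epsilon$ contains a member of this cover, namely any member that contains its center.
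\end{proof}

\begin{lemma}\label{lem:pair}
For fixed $\alpha,\beta\in\mathcal{C}$ and $0<\lambda\leq1/(2c)$, we have $\EE\big[e^{\lambda M_t(\alpha,\beta)}\big]\leq e^{\lambda^2c^2t}$.
\end{lemma}
\begin{proof}
By (\ref{eq:identities}), $M_t(\alpha,\beta)=\sum_{\tau=1}^tY_\tau$, where $Y_\tau\triangleq X_\tau-\EE[X_\tau\mid\mathcal{F}_\tau]$ is $\mathcal{F}_{\tau+1}$-measurable and $|\lambda Y_\tau|\leq1$. Given $\mathcal{F}_\tau$, the variable $Y_\tau$ has mean $0$ and variance at most $c^2$. Since $e^u\leq1+u+u^2$ for $|u|\leq1$,
\[
\EE[e^{\lambda Y_\tau}\mid\mathcal{F}_\tau]\leq1+\lambda^2c^2\leq e^{\lambda^2c^2}.
\]
Apply this bound successively for $\tau=t,t-1,\ldots,1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:tail}}
Since $G_t\leq c$ by (\ref{eq:identities}), we may assume that $x\leq c$. Set
\[
\lambda\triangleq\frac{x}{2c^2}\leq\frac1{2c}<1\qquad\text{and}\qquad C\triangleq\frac{e^{\epsilon t}}{r(\epsilon)}.
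\]
Let $f$ be either $w$ or $e^{-\lambda tK}$. By (\ref{eq:identities}), $f(\alpha)\leq e^{\epsilon t}f(\beta)$ whenever $d(\alpha,\beta)\leq\epsilon$. Integrating over these $\beta$ gives $f(\alpha)\leq C\int f\,\dd\rho$ for every $\alpha$. As $\int w\,\dd\rho=1$, the two choices of $f$ yield
\begin{align}
w\leq C\qquad\text{and}\qquad e^{-\lambda tK^{\star}}\leq C\int e^{-\lambda tK(\beta)}\rho(\dd\beta).\label{eq:maxmean}
\end{align}
Therefore,
\begin{align}
e^{\lambda tG_t}&\stepleq{a}\int e^{\lambda t(K(\alpha)-K^{\star})}\,w(\alpha)\,\rho(\dd\alpha)\nonumber\\
&\stepleq{b}C\iint e^{\lambda t(K(\alpha)-K(\beta))}\,w(\alpha)\,\rho(\dd\alpha)\rho(\dd\beta)\nonumber\\
&\stepleq{c}C^2\iint e^{\lambda M_t(\alpha,\beta)}\,\rho(\dd\alpha)\rho(\dd\beta),\label{eq:chain}
\end{align}
where (a) is Jensen's inequality for the posterior; (b) is the second bound in (\ref{eq:maxmean}); and (c) follows from (\ref{eq:M}) because $0<w\leq C$ and $0<\lambda<1$ imply
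\[
\frac{w(\alpha)}{C}\leq\left(\frac{w(\alpha)}{C}\right)^{\lambda}\leq\left(\frac{w(\alpha)}{w(\beta)}\right)^{\lambda}.
\]
Neither $C$ nor $\rho$ is random. Hence, Tonelli's theorem and Lemma~\ref{lem:pair} give $\EE[e^{\lambda tG_t}]\leq C^2e^{\lambda^2c^2t}$. By Markov's inequality,
\[
\PP[G_t\geq x]\leq C^2e^{\lambda^2c^2t-\lambda xt}=C^2e^{-x^2t/(4c^2)},
\]
which is (\ref{eq:tail}). \qed

\subsection{Proof of Theorem \ref{thm:main}}
Given $x>0$, take $\epsilon=x^2/(16c^2)$ in (\ref{eq:tail}). Then $\PP[G_t\geq x]\leq r(\epsilon)^{-2}e^{-x^2t/(8c^2)}$, which is summable in $t$. The Borel--Cantelli lemma, applied for $x=1,\frac12,\frac13,\ldots$, shows that $G_t\to0$ almost surely. This is (A) for $\mathcal{C}=\mathcal{L}$ and (B) for $\mathcal{C}=\Theta_{\mathrm{k}}$. \qed

\section{The Hypothesis of Theorem \ref{thm:main}.A}\label{app:hyp}
This appendix is not needed for the proof above. It shows that our reading of Assumption~\ref{as:reg} loses nothing relative to \cite{col}. Let $\mathcal{C}=\mathcal{L}$ and $m\triangleq\min_{\alpha}\mu_1(\alpha)$.

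\vspace{2mm}
\noindent\textbf{Some condition is necessary.} For general likelihoods, (A) does not follow from Assumption~1 of \cite{col} and regularity of the true likelihood. Let the feedback be a fair coin, let $\mathcal{L}=\{\ell_{\mathrm{A}},\overline{\ell}\}$ carry the uniform prior, and suppose that $\bb_1$ is never revisited. Let $\overline{\ell}$ predict heads with certainty at $\bb_1$ and a fair coin elsewhere. If the first toss is heads, then $\mu_{t+1}(\overline{\ell})=2/3$ and $K(\overline{\ell},\nu_t)=\infty$ for all $t$, while $K^{\star}_{\mathcal{L}}(\nu_t)=0$.

\vspace{2mm}
\noindent\textbf{Continuity in the belief is not necessary.} Since $r(\epsilon)\geq m$, Appendix~\ref{app:proof} proves (A) whenever $c<\infty$. In the game of \cite{col}, this is automatic if all observation probabilities $z(o\mid s)$ are positive, because each of the defender's likelihoods is an average of them.

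\vspace{2mm}
\noindent\textbf{Second moments suffice.} The proof of \cite[Lem.~7]{col} rests on a second-moment bound for the log-likelihoods. If we assume only that $\sup_\tau\EE[\ln^2q_\alpha(\ii_{\tau+1}\mid\bb_\tau)]<\infty$ for each $\alpha\in\mathcal{L}$, then (A) still follows from (\ref{eq:M}). We use the martingale strong law: martingale differences with $\sup_\tau\EE[Y_\tau^2]<\infty$ satisfy $t^{-1}\sum_{\tau\leq t}Y_\tau\to0$ almost surely \cite[Thm.~2.18]{hall}. As $\mathcal{L}$ is finite, it gives $\eta_t\triangleq\max_{\alpha,\beta}|M_t(\alpha,\beta)|/t\to0$. Put $u_\alpha\triangleq K(\alpha)-K^{\star}-\eta_t$. Taking $\beta$ in (\ref{eq:M}) to be a best fit and using $w(\beta)\leq1/m$, we get $w(\alpha)\leq e^{-tu_\alpha}/m$. Thus $u_\alpha w(\alpha)\leq1/(mt)$ for every $\alpha$, and so $G_t\leq\eta_t+1/(mt)\to0$ almost surely.

\end{document}
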